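# A Radius Bounded Below Can Destroy the Convergence of Trust Region Iterates for Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Zhang and Sun modified the nonsmooth trust region algorithm of Qi and Sun by raising the radius to at least $\Delta_{\min}>0$ after each successful iteration, and proved that all accumulation points are critical. We show that this cannot be improved to convergence of the iterates, and that the bound $\Delta_{\min}$ can itself cause the failure. We consider convex minimax problems whose linearized models are minimized exactly over Euclidean balls. Given the acceptance threshold, the radius reduction factor and a nonempty compact connected set $K\subset[-1,1]^m$, we construct a maximum of finitely many $C^\infty$ convex functions on $R^{m+1}$. From every starting point in a pyramid over its solution set, the iterates of Qi and Sun converge, whereas for every $\Delta_{\min}>0$ the set of accumulation points is exactly $\{0\}\times K$. A disconnected $K$ is realized for any prescribed $\Delta_{\min}>\operatorname{diam}K$. With pieces of any finite order of smoothness, we also obtain a Hölder error bound and R-linear convergence of the iterates of Qi and Sun. If the pieces are convex and real analytic on the whole space and least-norm steps are used, no such example exists.

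**Keywords** Nonsmooth optimization; trust region algorithm; radius bounded below; accumulation point; counterexample.

## 1 Introduction

We study the convex minimax problem

$$(P)\qquad \min_{x\in R^n} f(x),\qquad f(x)=\max_{i\in I}g_i(x), \tag{1.1}$$

where $I$ is finite, each piece $g_i:R^n\to R$ is convex and $C^1$, and $f$ has bounded level sets.

Qi and Sun [1] gave a trust region algorithm for locally Lipschitzian functions. Zhou, Zhang and Sun [2] added a rule taken from Jiang, Fukushima, Qi and Sun [3] (see also [4]): after a successful iteration the radius is at least $\Delta_{\min}$. They proved that every accumulation point is critical [2, Theorem 3.5], and applied this to convex composite programs, which include (P). Recent comparisons of radius rules, such as [5, 6], concern stationarity, complexity and running time.

Convergence of the whole sequence is a separate question. For smooth trust region methods it follows from a Łojasiewicz inequality under additional conditions on the steps or the acceptance test [7, 8]; see [9] for related work on nonsmooth trust regions. Bolte and Pauwels [10] proved it for SQP methods with strongly convex subproblems and semialgebraic data. The closest negative results are those of Bolte and Pauwels [11] and of Bolte, Combettes and Pauwels [12]. They construct convex functions, of any finite order of smoothness, on which exact line search and the Frank–Wolfe method fail to converge from suitable starting points. The idea of steering the iterates by tilting successive level sets appears in [12], and we use it too.

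In this paper we separate the algorithms of [1] and [2] on a single convex problem. Without the lower bound the iterates have finite length. With any positive lower bound, however small, they accumulate on a compact connected set chosen in advance, which may be the entire solution set. Both statements hold for all starting points in a set with nonempty interior and for all initial radii, and they do not depend on how ties in the subproblem are broken (Theorem 3.6). To our knowledge, neither the separation nor the realization of arbitrary accumulation sets was known. Theorem 4.3 shows that $C^\infty$ cannot be replaced by real analytic.

Let $0<c_2<c_1<1$, $0<c_3<1<c_4$, $\Delta_0>0$ and $\Delta_{\min}\ge0$. The norm $\|\cdot\|$ is Euclidean. The model at $x$ is

$$M_x(z)=\max_{i\in I}\{g_i(x)+\nabla g_i(x)^T(z-x)\}. \tag{1.2}$$

**Algorithm TR.** Given $x_k$ and $\Delta_k$, let $x_k^+$ be an exact solution of

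$$(SP)\qquad \min\{M_{x_k}(z):\ \|z-x_k\|\le\Delta_k\}. \tag{1.3}$$

Stop if $x_k$ itself solves (SP). Otherwise compute

$$r_k=\frac{f(x_k)-f(x_k^+)}{f(x_k)-M_{x_k}(x_k^+)}. \tag{1.4}$$

If $r_k>c_2$, the step is *accepted* and $x_{k+1}=x_k^+$. If not, it is *rejected* and $x_{k+1}=x_k$. The next radius is

$$\Delta_{k+1}=\begin{cases}c_3\Delta_k,& r_k\le c_2,\\ \max\{\Delta_{\min},\Delta_k\},& c_2<r_k\le c_1,\\ \max\{\Delta_{\min},c_4\Delta_k\},& r_k>c_1.\end{cases} \tag{1.5}$$

For $\Delta_{\min}>0$ this is the algorithm of [2, Section 4] with $B_k=0$ and exact subproblem solutions, and Assumptions A1–A6 of [2] hold. For $\Delta_{\min}=0$ it is the corresponding algorithm of [1]. Since $f$ is convex, its critical points are its minimizers.

## 2 Basic assumptions and the construction

Write $x=(y,t)\in R\times R^m$ and $C=[-1,1]^m$. In Sections 2 and 3 we assume the following.

**H1.** The constants $c_2,c_3\in(0,1)$ and an order of smoothness $\nu\in\{1,2,\dots,\infty\}$ are given.

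**H2.** A nonempty compact set $K\subset C$ and a number $D>\operatorname{diam}K$ are given.

**H3.** The starting point lies in the pyramid

$$\Omega=\{(y,t):\ y>0,\ \|t\|_\infty+2y\le1\}. \tag{2.6}$$

The problem will depend only on the data in H1 and H2. It will not depend on $c_1,c_4,\Delta_0,\Delta_{\min}$ or $x_0$.

The variable $y$ will decrease to zero. Outside a sparse family of intervals, called zones, only radii below $y/2$ are accepted. In the core of a zone every large radius is accepted, and the step moves $t$ towards a target and leaves the zone. The classical rule enters each zone with a tiny radius, whereas the rule of [2] enters it with radius $\Delta_{\min}$.

**The zones.** Put $\kappa=c_3^{1/4}$. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)c_2<1$. Fix $N\ge\max\{52,4/c_2\}$, with $N>4\nu$ if $\nu<\infty$. Choose $S_1,S_2,\dots$ such that

$$S_{j+1}\ge S_j^3,\qquad Y_j:=e^{-S_j}\in\{Dc_3^{\,l+(-1)^j/4}:\ l\in\mathbb Z\},\qquad Y_1\le\sqrt\kappa-\kappa. \tag{2.7}$$

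In particular $Y_1\le1/4$. Several inequalities below hold for all $j$ once $S_1$ is large enough, and we take $S_1$ that large. The $j$th *zone* is $Z_j=[Y_j^3,Y_j]$, and its *core* is $[Y_j^2,\sqrt\kappa\,Y_j]$.

**The profile.** Let $\delta=\frac12\log(1/\kappa)$. Take a $C^\infty$ function $\chi:R\to[0,1]$, with each derivative bounded, such that

- $\chi=0$ outside $\bigcup_j[S_j,3S_j]$;
- $\chi$ is nondecreasing on $[S_j,S_j+\delta]$ and equals $1$ on $[S_j+\delta,2S_j]$;
- $|\chi'|\le2/S_j$ on $[2S_j,3S_j]$.

Let $p_0(s)=N$ if $\nu<\infty$, and $p_0(s)=N+\log(1+e^s)$ if $\nu=\infty$. Define

$$\alpha=(1-\chi)\log(p_0-1)+\chi\log\varepsilon,\qquad p=1+e^\alpha,$$

$$q(y)=\exp\Big(-\int_0^{\log(1/y)}p(s)\,ds\Big)\quad(y>0),\qquad q(y)=0\quad(y\le0).$$

When $y>0$ is given, $s$ means $\log(1/y)$ and $p$ means $p(s)$. Thus $yq'(y)=p\,q(y)$ and $1+\varepsilon\le p\le p_0$. Moreover $p\ge N$ outside the zones, and $p=1+\varepsilon$ on their cores.

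**Lemma 2.1** The function $q$ is convex and $C^\nu$ on $R$, and $C^\infty$ for $y>0$. For $0<y\le1/2$,

$$e^{-(N+1)s-s^2/2}\le q(y)\le yq'(y)\le y^6. \tag{2.8}$$

If $\nu<\infty$, then $q(y)\ge y^N$ and $q''(y)\le c\,q'(y)/y$ for all $y>0$ and some constant $c$.

**Proof.** We have

$$\alpha'=(1-\chi)\frac{p_0'}{p_0-1}-\chi'\log\frac{p_0-1}{\varepsilon}.$$

The first term is at most $1/(N-1)$. The second can be positive only on the intervals $[2S_j,3S_j]$, where it is at most $(2/S_j)\log((N+3S_j)/\varepsilon)$. Hence $\alpha'\le1$ for large $S_1$, and

$$q''(y)=(p-1)(p-\alpha')\,q(y)/y^2\ge0.$$

If $\nu<\infty$, then $p$ and $\alpha'$ are bounded, which gives the bound on $q''$. Both lower bounds on $q$ follow from $p\le p_0$, with equality for $s\le0$.

Since $S_j-3S_{j-1}\ge3S_j/4$, at least a quarter of every interval $[0,s]$ lies outside $\bigcup_j[S_j,3S_j]$. Therefore $q(y)\le y^{N/4}$ for $y\le1$. If $\nu=\infty$, then $p_0(s)\ge s$ also gives $q(y)\le e^{-s^2/32}$. For $y\le1/2$ and $N\ge52$ we obtain

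$$yq'(y)\le(N+1/y)\,y^{N/4}\le(N+1)y^{N/4-1}\le y^6.$$

Finally, $q^{(l)}(y)$ is $y^{-l}q(y)$ times a polynomial in $p$ and its derivatives. These are bounded if $\nu<\infty$, and grow at most polynomially in $s$ if $\nu=\infty$. So $q^{(l)}(y)\to0$ as $y\downarrow0$ for each finite $l\le\nu$. Thus $q$ is $C^\nu$ and convex on $R$. $\square$

**The targets.** Choose a sequence $z_1,z_2,\dots$ in $K$ whose set of accumulation points is $K$. If $K$ is connected, we also require $\|z_{h+1}-z_h\|\to0$. This is possible because any two points of a connected set are joined by arbitrarily fine finite chains in the set, so we can run through finer and finer finite nets of $K$ along such chains. Put

$$e_h=Y_{h^2},\qquad T_h=(1-2e_h)z_h,\qquad P_j=T_h\quad\text{for } h^2\le j<(h+1)^2.$$

Then $\|P_j\|_\infty\le1-2Y_j$.

**The tilts.** Let $\beta_j=e^{-S_j^3}$ and $w_j=e^{-S_j^7}$, so that $Y_{j+1}\le\beta_j<Y_j^3$. By the lower bound in (2.8), for large $S_1$ we have

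$$w_{j+1}\le\frac{w_j}{3},\qquad 18\beta_j\le\varepsilon\,q(Y_j^3),\qquad \sum_{l\ge j}\frac{w_l}{\beta_l}\le\frac{\varepsilon}{20}\,q(\beta_j)^2. \tag{2.9}$$

Put $\pi_j=(w_jP_j-w_{j+1}P_{j+1})/(w_j-w_{j+1})$. Then $\|\pi_j\|_\infty\le2$. Let $v_1,\dots,v_{2m}$ be the coordinate vectors of $R^m$ and their negatives. Let $\theta$ be a convex $C^\infty$ function with $\theta(\xi)=0$ for $\xi\le-1$ and $\theta(\xi)=\xi$ for $\xi\ge1$. Define

$$a_i(y,t)=\sum_{l\ge1}(w_l-w_{l+1})\,\theta\Big(\frac y{\beta_l}-5+v_i^T(t-\pi_l)\Big).$$

Our objective function is the following maximum of $4m+1$ pieces:

$$f(y,t)=\max\Big\{\max_{i\le2m}\big[q(y)+a_i(y,t)\big],\ \ -y,\ \ \max_{i\le2m}\big[v_i^Tt-1\big]\Big\}. \tag{2.10}$$

We call the functions $q+a_i$ the *main pieces*.

**Lemma 2.2** The pieces in (2.10) are convex and $C^\nu$. The level sets of $f$ are bounded, $\min f=0$, and the solution set is $X^*=\{0\}\times C$. Moreover:

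(i) On $\Omega$ we have $\partial_ya_i\ge0$, $\|\nabla a_i\|\le q'(y)/3$ and $f=\max_i(q+a_i)\le2q(y)$.

(ii) If $9\beta_j\le y\le Y_j$ and $t\in C$, then the value and gradient of $a_i$ at $(y,t)$ are those of the affine function

$$A_jy-5w_j+w_jv_i^T(t-P_j),\qquad\text{where } A_j=\sum_{l\ge j}\frac{w_l-w_{l+1}}{\beta_l}.$$

(iii) If $\nu<\infty$, then $\operatorname{dist}(x,X^*)\le(1+\sqrt m)f(x)^{1/N}$ whenever $f(x)\le1$. In this case the Hessians of all pieces have norm at most $c\,q'(y)/y$ on $\Omega$, for some constant $c$.

**Proof.** The series $\sum_lw_l\beta_l^{-d}$ converges for every $d$, so each $a_i$ is nonnegative, convex and $C^\infty$. For $t\in C$ we have $|v_i^T(t-\pi_l)|\le3$. Hence the argument of $\theta$ in the $l$th term is at most $-1$ if $y\le\beta_l$, and at least $1$ if $y\ge9\beta_l$. In particular $a_i(0,t)=0$ on $C$. Together with $f\ge\max\{q(y),-y,\|t\|_\infty-1\}$, this gives the statements on level sets and minimizers, and the error bound in (iii).

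Let $0<y\le1/2$ and $t\in C$, and let $j$ be the least index with $\beta_j<y$. Only terms with $l\ge j$ contribute, and $0\le\theta'\le1$. By (2.8) and (2.9),

$$\|\nabla a_i\|\le2\sum_{l\ge j}w_l/\beta_l\le q(y)/10\le q'(y)/3.$$

Integration in $y$ gives $a_i\le q/3$, and (i) follows. The Hessian of the $l$th term vanishes unless $\beta_l<y<9\beta_l$, and then its norm is at most $18(\max\theta'')\,w_l/(\beta_ly)$. Summing and using Lemma 2.1 completes (iii).

In (ii), the terms with $l<j$ vanish and the others are in the linear range of $\theta$. The formula follows from $\sum_{l\ge j}(w_l-w_{l+1})=w_j$ and $\sum_{l\ge j}(w_l-w_{l+1})\pi_l=w_jP_j$. $\square$

## 3 The accumulation points of Algorithm TR

We first describe one iteration on problem (2.10), at a point $x=(y,t)\in\Omega$ with radius $\Delta>0$. We write $M=M_x$, denote a solution of (SP) by $x^+=(y^+,t^+)$, and denote its ratio by $r$. Let $M^0$ be the maximum of the linearizations of the main pieces. Put

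$$u=yq'(y)\le y^6.$$

The radius and its step are called *short* if $\Delta\le y-2u$, and *long* otherwise. Every radius $\Delta\le y/2$ is short.

**Lemma 3.1** If $\Delta$ is short, then $x^+$ is unique, $x^+\in\Omega$, and

$$\Delta/2\le y-y^+\le\Delta,\qquad f(x)-M(x^+)\ge q'(y)\Delta. \tag{3.11}$$

**Proof.** Write $q'=q'(y)$. By Lemma 2.2(i), the gradient of each main piece has $y$-component in $[q',4q'/3]$ and $t$-component of norm at most $q'/3$. At each point $(y',t')$ of the ball,

$$M^0\ge f(x)-2q'\Delta\ge-2u,\qquad -y'\le-2u,\qquad \|t'\|_\infty-1\le-y\le-2u.$$

So $M=M^0$ on the ball. Since $M^0$ is strictly increasing in $y'$, its minimizers form a convex subset of the boundary sphere. Hence there is exactly one.

Comparison with $(y-\Delta,t)$ gives $M(x^+)\le f(x)-q'\Delta$. A main piece active at $x$ gives

$$M(x^+)\ge f(x)-\gamma(y-y^+)-q'\Delta/3$$

for some $\gamma\in[q',4q'/3]$. Thus $y-y^+\ge\Delta/2$. Finally, $y^+\ge2u>0$ and $\|t^+\|_\infty+2y^+\le\|t\|_\infty+2y\le1$. $\square$

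**Lemma 3.2** If $y$ lies in no zone and $\Delta\ge y/2$, then every solution of (SP) is rejected.

**Proof.** By (3.11) for the radius $y/2$, the predicted reduction is at least $u/2=p\,q(y)/2$. The actual reduction is at most $f(x)\le2q(y)$. So $r\le4/p\le4/N\le c_2$. $\square$

**Lemma 3.3** Let $y\in Z_j$ and let $\Delta$ be long. Then $x^+$ is unique, $x^+\in\Omega$, and the following hold.

(i) $Y_{j+1}<y^+\le y^4<Y_j^3$ and $\|t^+-P_j\|_\infty\le\|t-P_j\|_\infty$.

(ii) $r\ge1/p$. In particular the step is accepted if $y$ is in the core of $Z_j$.

(iii) On the range $\Delta\ge Y_j/\kappa$, the ratio $r$ is a nondecreasing function of $\Delta$. On this range, $t^+=P_j$ if $\|t-P_j\|\le\Delta-y$, and in all cases

$$\|t^+-P_j\|_\infty\le\max\Big\{0,\ \|t-P_j\|_\infty-\frac{\Delta-y}{\sqrt m}\Big\}. \tag{3.12}$$

**Proof.** Write $P=P_j$, $w=w_j$, $\sigma=q'(y)+A_j$ and $b=u-q(y)=(p-1)q(y)$. From (2.8), (2.9) and $b\ge\varepsilon q(y)$ we get

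$$\sigma\le1,\qquad 18\beta_j\le b\le u,\qquad 5w\le b,\qquad 2w\le\sigma u. \tag{3.13}$$

By Lemma 2.2(ii),

$$M^0(y',t')=\sigma y'-b-5w+w\|t'-P\|_\infty.$$

We first minimize $\tilde M=\max\{M^0,-y'\}$ over the ball. Put

$$\hat y(t')=\frac{b+5w-w\|t'-P\|_\infty}{1+\sigma}.$$

Then $\tilde M=-y'$ for $y'\le\hat y(t')$, and $\tilde M=M^0$ for $y'\ge\hat y(t')$. For $t'\in C$, (3.13) gives $b/2\le\hat y(t')\le2b$.

The only global minimizer of $\tilde M$ is $(\hat y(P),P)$. If this point is not in the ball, the minimizers over the ball form a convex subset of the sphere. In either case $\tilde M$ has a unique minimizer over the ball, which we call $x^+=(y^+,t^+)$.

Project each coordinate of $t^+$ onto the interval between the corresponding coordinates of $t$ and $P$. This preserves feasibility and does not increase $\tilde M$, so by uniqueness it changes nothing. Therefore

$$\|t^+-P\|_\infty\le\|t-P\|_\infty,\qquad \|t^+\|_\infty\le1-2y.$$

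If $y^+<\hat y(t^+)$, then $(\hat y(t^+),t^+)$ would be feasible, because $\hat y(t^+)\le2u<y$, and would have a smaller value. Hence $y^+\ge\hat y(t^+)$ and $\tilde M(x^+)=M^0(x^+)$. The point $(2u,t)$ is feasible and $2u\ge\hat y(t)$. Comparison with it gives $\sigma y^+\le2\sigma u+2w\le3\sigma u$. Thus

$$9\beta_j\le b/2\le y^+\le3u\le y^4.$$

It follows that $x^+\in\Omega$ and $\|t^+\|_\infty-1\le-2y<-y^+\le\tilde M(x^+)$. So $M(x^+)=\tilde M(x^+)$. As $M\ge\tilde M$, the point $x^+$ is the unique solution of (SP). This proves (i).

Lemma 2.2(ii) applies at $x^+$ as well as at $x$, so

$$f(x^+)-M(x^+)=E(y^+):=q(y^+)-q(y)+q'(y)(y-y^+)\ge0.$$

The predicted reduction is

$$f(x)-M(x^+)=\sigma(y-y^+)+w\big(\|t-P\|_\infty-\|t^+-P\|_\infty\big)\ge q'(y)(y-y^+).$$

Convexity and $q(0)=0$ give $q(y)-q(y^+)\ge(y-y^+)q(y)/y=q'(y)(y-y^+)/p$. Hence

$$r=1-\frac{E(y^+)}{f(x)-M(x^+)}\ge\frac1p, \tag{3.14}$$

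which proves (ii).

Now let $\Delta\ge Y_j/\kappa$. By (2.7), $\Delta-y\ge(1/\kappa-1)Y_j\ge Y_j^2\ge u$. Suppose $y^+>\hat y(t^+)$. Then $\tilde M=M^0$ near $x^+$, so $x^+$ minimizes the convex function $M^0$ over the ball. Comparison with $(y-\Delta,t)$ gives $\sigma y^+\le\sigma(y-\Delta)+2w\le0$, a contradiction. Therefore

$$y^+=\hat y(t^+),\qquad M(x^+)=-y^+.$$

As $\Delta$ increases, the optimal value of (SP) does not increase. So $y^+$ and the predicted reduction do not decrease. Since $E$ is nonnegative and nonincreasing on $[0,y]$, the identity in (3.14) shows that $r$ does not decrease.

Finally, if $t'\in C$ and $\|t'-t\|\le\Delta-y$, then $(\hat y(t'),t')$ is feasible. Comparing values of $\tilde M$ gives $\hat y(t^+)\ge\hat y(t')$, that is, $\|t^+-P\|_\infty\le\|t'-P\|_\infty$. Taking $t'$ on the segment $[t,P]$, as close to $P$ as allowed, completes (iii). $\square$

We now follow a whole run, and write $x_k=(y_k,t_k)$.

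**Lemma 3.4** Suppose that H1–H3 hold.

(i) For any sequence of positive radii, the algorithm does not stop, the iterates are uniquely determined and lie in $\Omega$, and $y_k$ is nonincreasing. The radii of the accepted short steps from iteration $k$ on have sum at most $2y_k$. Every accepted long step starts in a zone and ends outside all zones.

(ii) For any sequence of positive radii, an accepted step with $y_k>Y_j\ge y_{k+1}$ satisfies $\Delta_k<Y_j$ and $y_{k+1}>Y_j/2$.

(iii) Under rule (1.5), with any $\Delta_{\min}\ge0$, we have $y_k\to0$.

**Proof.** Part (i) follows from Lemmas 3.1–3.3, since $\Omega$ contains no minimizer.

A step from a zone $Z_l$ ends above $Y_{l+1}$. For a long step this is Lemma 3.3(i). For a short step, $y^+\ge2u\ge q(Y_l^3)>\beta_l\ge Y_{l+1}$. So the step in (ii) starts outside the zones. By Lemma 3.2, $\Delta_k<y_k/2<y_{k+1}\le Y_j$, which gives (ii).

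Suppose that $y_k\ge\bar y>0$ for all $k$. The pieces have bounded Hessians on $\Omega\cap\{y\ge\bar y/2\}$. By (3.11), there is $\bar\Delta>0$ such that every radius $\Delta_k\le\bar\Delta$ is accepted. Then $\Delta_k\ge\Delta':=\min\{\Delta_0,c_3\bar\Delta\}$ for all $k$, and infinitely many steps are accepted. Each of them lowers $y$ by at least $\min\{\Delta',\bar y\}/2$, which is impossible. $\square$

For $\Delta_{\min}>0$, call $j$ *safe* if the open interval $(\kappa Y_j,Y_j/\kappa)$ contains none of the numbers $\Delta_{\min}c_3^{\,l}$, $l\in\mathbb Z$. Divide by $D$ and take logarithms to base $c_3$ modulo $1$. By (2.7), the interval becomes $(0,\frac12)$ for even $j$ and $(-\frac12,0)$ for odd $j$. Hence all even indices or all odd indices are safe. If $\Delta_{\min}=D$, every index is safe.

**Lemma 3.5** Suppose that H1–H3 hold and $\Delta_{\min}>0$. For every sufficiently large safe $j$, exactly one long step from $Z_j$ is accepted, and its radius is $\Delta_{\min}$.

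**Proof.** Take $j$ so large that $Y_j<y_0$ and $\max\{c_4,1/\kappa\}Y_j\le\Delta_{\min}$. By Lemma 3.4(ii), (iii) and rule (1.5), the run reaches a state with

$$Y_j^2\le y\le Y_j,\qquad \Delta=\Delta_{\min}. \tag{3.15}$$

From such a state, the next accepted radius is $\Delta_{\min}c_3^{\,l}$ for some $l\ge0$. If $y\le\sqrt\kappa\,Y_j$, then $l=0$ by Lemma 3.3(ii).

Let $y>\sqrt\kappa\,Y_j$. Since $j$ is safe, the accepted radius is either at least $Y_j/\kappa$ or at most $\kappa Y_j$. In the first case, the monotonicity in Lemma 3.3(iii) forces $l=0$. In the second case the step is short, because $\kappa Y_j<\sqrt\kappa\,y\le y-2u$ by (2.7) and (2.8). It ends at $y^+\ge(\sqrt\kappa-\kappa)Y_j\ge Y_j^2$, and the radius returns to $\Delta_{\min}$. So (3.15) holds again.

Since $y_k\to0$, the second case cannot recur forever. Hence a long step of radius $\Delta_{\min}$ is accepted. After it, $y_k<Y_j^3$ for all later $k$. $\square$

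We can now prove the main result.

**Theorem 3.6** Suppose that H1–H3 hold. The function (2.10) is a maximum of $4m+1$ convex $C^\nu$ functions on $R^{m+1}$, with bounded level sets and solution set $\{0\}\times C$. For all $c_1\in(c_2,1)$, $c_4>1$ and $\Delta_0>0$, Algorithm TR generates a uniquely determined infinite sequence with the following properties.

(a) If $\Delta_{\min}=0$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a minimizer. If also $\nu<\infty$, the convergence is R-linear, and $f$ satisfies the Hölder error bound of Lemma 2.2(iii).

(b) For every $\Delta_{\min}>0$, each point of $\{0\}\times K$ is an accumulation point.

(c) The set of accumulation points is exactly $\{0\}\times K$ if $K$ is connected and $\Delta_{\min}>0$. The same holds for arbitrary $K$ if $\Delta_{\min}=D$.

**Proof.** (a) By Lemma 3.4(i), two consecutive accepted steps cannot both be long. Since $\Delta_{\min}=0$, each accepted radius is at most $c_4$ times the preceding accepted radius. The first accepted radius from iteration $k$ on is at most $\Delta_k$. Charging every later long step to the short step before it, we obtain

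$$\sum_{l\ge k}\|x_{l+1}-x_l\|\le\Delta_k+2(1+c_4)y_k. \tag{3.16}$$

So $x_k$ converges. Its limit lies in $\{0\}\times C$ because $y_k\to0$.

Let $\nu<\infty$. For $\Delta\le y/2$, the segment $[x,x^+]$ lies in $\Omega$ and its first coordinate stays in $[y/2,y]$. Lemma 2.2(iii) gives $f(x^+)-M(x^+)\le c\,q'(y)\Delta^2/y$, and (3.11) then gives $1-r\le c\Delta/y$. Hence there is $\tau\in(0,1/2]$ such that all radii $\Delta\le\tau y$ are accepted. By induction,

$$\Delta_k\ge\tau'y_k,\qquad \tau'=\min\{\Delta_0/y_0,\ c_3\tau\}.$$

Each accepted step therefore multiplies $y$ by at most $\lambda=1-\tau'/2$. Let $n_k$ be the number of steps accepted before iteration $k$, so that $y_k\le\lambda^{n_k}$. If $n_k\ge2$, one of the last two accepted steps was short and had radius at most $\lambda^{n_k-2}$. Thus

$$\Delta_k\le c_4^2\lambda^{n_k-2}\quad(n_k\ge2),\qquad\qquad \Delta_k\le\Delta_0c_4^{\,n_k}c_3^{\,k-n_k}.$$

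Choose $\rho\in(0,1)$ with $c_4^{\rho}c_3^{1-\rho}<1$. For large $k$, use the first bound if $n_k\ge\rho k$ and the second otherwise. This shows that $\Delta_k$, and hence $y_k\le\Delta_k/\tau'$, is bounded by a geometrically decreasing sequence. By (3.16), the convergence is R-linear.

(b) Let $k_h$ be the first $k$ with $y_k\le e_h$. We call the iterations $k_h\le k<k_{h+1}$ *stage $h$*. The zones that can be visited in this stage are the $Z_j$ with $h^2\le j<(h+1)^2$. They all have the target $T_h$, and at least $h$ of their indices are safe.

Consider $\|t_k-T_h\|_\infty$ during stage $h$. It starts at a value of at most $2$. Short steps increase it by at most $2e_h$ in total, and long steps do not increase it. For large $h$, Lemma 3.5 and (3.12) provide at least $h$ steps, each of which either makes it zero or lowers it by at least $\Delta_{\min}/(2\sqrt m)$. So for large $h$ it becomes zero during the stage, and consequently

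$$\|t_{k_{h+1}}-T_h\|_\infty\le2e_h. \tag{3.17}$$

The set of accumulation points of $\{T_h\}$ is $K$, and $y_k\to0$. This proves (b).

(c) Let $K$ be connected. For large $h$ and $k$ in stage $h$, (3.17) gives

$$\|t_k-T_h\|_\infty\le2e_{h-1}+\|T_{h-1}-T_h\|_\infty+2e_h,$$

and the right side tends to zero. So $\operatorname{dist}(t_k,K)\to0$.

Let $K$ be arbitrary and $\Delta_{\min}=D$, so that every index is safe. Until the first accepted long step of stage $h$, we have $\|t_k-T_{h-1}\|_\infty\le2e_{h-1}+2e_h$. For large $h$ that step has radius $D$, and at its starting point

$$\|t_k-T_h\|\le\operatorname{diam}K+o(1)\le D-y_k.$$

By Lemma 3.3(iii) it ends with $t=T_h$. For the rest of the stage, $\|t_k-T_h\|_\infty\le2e_h$. Again $\operatorname{dist}(t_k,K)\to0$. Together with (b), this proves (c). $\square$

## 4 Applications and sharpness

Taking $K=C$ shows that the inclusion proved in [2, Theorem 3.5] can be an equality.

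**Corollary 4.1** For any $c_2,c_3\in(0,1)$ and $m\ge1$, there is a problem (P) on $R^{m+1}$ with $C^\infty$ pieces whose critical points form an $m$-dimensional cube, and which has the following property. For every $x_0\in\Omega$, Algorithm TR converges if $\Delta_{\min}=0$, while every critical point is an accumulation point if $\Delta_{\min}>0$.

For $m=1$ this is a maximum of five convex functions in the plane. The extra variable $y$ cannot be removed. Indeed, the iterates of an infinite run are not minimizers, so their accumulation points lie on the boundary of the convex solution set, and this boundary has empty interior.

The classical rule in Theorem 3.6(a) can be replaced by rules that enlarge the radius much faster, provided that the new radius tends to zero with the old one.

**Corollary 4.2** Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(\Delta)\to0$ as $\Delta\to0$. The problem in Theorem 3.6 can be chosen so that, in addition, the iterates from any $x_0\in\Omega$ have finite length under every radius rule with $\Delta_{k+1}\le\omega(\Delta_k)$ after accepted steps and $\Delta_{k+1}\le\Delta_k$ after rejected steps.

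**Proof.** Choose the numbers in (2.7) so that $\sum_j\omega(Y_j)<\infty$. The accepted short steps have total length at most $2y_0$. At most one long step is accepted from each zone $Z_j$. If $Y_j<y_0$, the accepted step before it is either a short step from $Z_j$ or the step in Lemma 3.4(ii), and so has radius at most $Y_j$. The long step then has length at most $\omega(Y_j)$. Only finitely many $j$ have $Y_j\ge y_0$. $\square$

Finally we show that the smoothness in Theorem 3.6 is the highest possible. All accepted steps there are unique solutions of (SP), so that theorem applies in particular to least-norm steps. The next proof combines the standard quasi-Fejér argument with Rockafellar's observation that analytic convex functions are "faithfully convex". It uses two known facts.

- A finite convex function on $R^n$ that is constant on a line is constant on every parallel line [13, Section 8].
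- If $f$ is a maximum of finitely many real analytic functions, with bounded level sets, minimum value $0$ and solution set $X^*$, then on each level set $\operatorname{dist}(x,X^*)\le c\,f(x)^a$ for some $c>0$ and $a\in(0,1]$. This is the Łojasiewicz inequality [14, Theorem 6.4].

**Theorem 4.3** Suppose that the pieces in (P) are convex and real analytic on $R^n$, that $\Delta_{\min}>0$, and that $x_k^+$ is always the solution of (SP) nearest to $x_k$. Then Algorithm TR either stops at a minimizer or converges to one.

**Proof.** Assume that $\min f=0$ and that the run is infinite. Let $V$ be the linear space parallel to the affine hull of $X^*$. Let $I_0$ be the set of indices $i$ such that $g_i$ vanishes on all of $X^*$. For $i\in I_0$, analyticity makes $g_i$ vanish on the affine hull of $X^*$. Hence $g_i$ and all its linearizations are invariant under translations by $V$. By averaging points of $X^*$, we find $z^\circ\in X^*$ and $\gamma>0$ with $g_i(z^\circ)\le-\gamma$ for all $i\notin I_0$. Let $L$ be a common Lipschitz constant of the pieces on the set of points within distance $1$ of $X^*$.

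Fix $z\in X^*$. Consider an accepted step from $x$ to $x^+$, and put $\mu=M_x(x^+)$. By the choice of $x^+$, it is the projection of $x$ onto the convex set $H=\{M_x\le\mu\}$. If $\mu\ge0$, then $z\in H$ because $M_x\le f$. In that case $\|x^+-z\|\le\|x-z\|$.

Suppose that $\mu<0$. The acceptance test $f(x)-f(x^+)>c_2(f(x)-\mu)$ gives

$$f(x^+)\le(1-c_2)f(x),\qquad |\mu|\le f(x)/c_2.$$

So $f$ decreases geometrically along these steps. By the Łojasiewicz inequality, the numbers $\eta=\max\{|\mu|,\operatorname{dist}(x^+,X^*)\}$ have a finite sum over these steps. Apart from finitely many steps, we therefore have $\eta\le1$ and $\lambda:=(L+1)\eta/\gamma\le1$.

Let $e$ be $x^+$ minus its projection onto the affine hull of $X^*$, so that $\|e\|\le\eta$. Put

$$z'=(1-\lambda)z+\lambda z^\circ+e.$$

Since $z'-x^+\in V$, the linearization of each $g_i$ with $i\in I_0$ takes the same value at $z'$ as at $x^+$, and this value is at most $\mu$. For $i\notin I_0$, its value at $z'$ is at most

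$$g_i(z')\le-\lambda\gamma+L\eta=-\eta\le\mu.$$

Thus $z'\in H$ and $\|x^+-z'\|\le\|x-z'\|$. It follows that

$$\|x^+-z\|\le\|x-z\|+2\|z-z'\|\le\|x-z\|+c'\eta,$$

with $c'$ independent of the step.

The increases of $\|x_k-z\|$ are therefore summable, so $\|x_k-z\|$ converges for every $z\in X^*$. The bounded sequence $\{x_k\}$ has an accumulation point, which lies in $X^*$ by [2, Theorem 3.5]. Taking this point as $z$ gives $x_k\to z$. $\square$
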